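\documentclass{amsart}

\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fS}{\mathfrak{S}}

\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Marginals of hyperdeterminantal point processes]
{Marginals of hyperdeterminantal point processes:\\
a correction with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Evans and Gottlieb used Cayley's first hyperdeterminant to build
functions $p_1,\ldots,p_L$ from $M$ orthonormal families of size $L$.
Their main theorem asserts that each $p_N$ is an exchangeable
probability density, and that it is the $N$-point marginal of $p_L$.
The second assertion is false: it has a counterexample on a finite
space for every $M\ge2$ and $1\le N<L$. We give a short argument,
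using the distributive law and Pythagoras' theorem, that proves the
first assertion in full and computes the true marginals. The density
$p_N$ is an average of products, and the marginal of $p_L$ is the
product of the corresponding averages. We also show that both
assertions hold after a change of kernel and normalizing constants.
This change preserves $p_L$ when the hyperdeterminant is alternating
in every direction.
\end{abstract}

\maketitle

\section{Introduction}

Determinantal point processes go back to Macchi's work on fermions
\cite{Mac75}; see \cite{HKPV06} for a survey. In the basic example,
the joint density of $L$ points is a normalized $L\times L$
determinant formed from a projection kernel of rank $L$. Integrating
out some of the points leaves a smaller determinant formed from the
same kernel. Related processes use permanents \cite{Mac75},
$\alpha$-permanents \cite{VJ97} or immanants \cite{DE00}. Evans and
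Gottlieb \cite{EG09} proposed a version with a kernel of $2M$
variables, based on the hyperdeterminant of \cite{Cay43}. We begin by
recalling it.

Write $[n]:=\{1,\ldots,n\}$. The data are:
\begin{itemize}
\item $\sigma$-finite measure spaces $(\Sigma_m,\mu_m)$, $m\in[M]$,
with product $(\Sigma,\mu)$,
\item for each $m$, complex functions $\psi_{m1},\ldots,\psi_{mL}$
that are orthonormal in $L^2(\mu_m)$,
\item a non-empty set $\cK\subseteq[M]$.
\end{itemize}
For $m\in\cK$, let $\epsilon_m$ be the sign of a permutation and $d_m$
the determinant. For $m\notin\cK$, let $\epsilon_m\equiv1$ and let
$d_m$ be the permanent. In both cases
\[
d_m(A)=\sum_{\sigma\in\fS_N}\epsilon_m(\sigma)\prod_{n=1}^N A(\sigma(n),n)
\]
for an $N\times N$ matrix $A$, where $\fS_N$ is the symmetric group.
The $m$th coordinate of a point $x_n\in\Sigma$ is $x_{nm}$, and for
$x=(x_1,\ldots,x_N)\in\Sigma^N$ we put
$x^{(m)}:=(x_{1m},\ldots,x_{Nm})$.

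The kernel of \cite{EG09} is the function on $\Sigma^{2M}$ given by
\[
K(y_1,\ldots,y_M;z_1,\ldots,z_M)
:=\sum_{\ell=1}^L\prod_{m=1}^M
\psi_{m\ell}(y_{mm})\bar\psi_{m\ell}(z_{mm}).
\]
Its hyperdeterminant at $x\in\Sigma^N$ is
\begin{equation}\label{E:hyper}
\begin{split}
D_N[K](x)&:=\frac1{N!}
\sum_{\substack{\sigma_1,\ldots,\sigma_M\in\fS_N\\
\tau_1,\ldots,\tau_M\in\fS_N}}
\prod_{m=1}^M\epsilon_m(\sigma_m)\epsilon_m(\tau_m)\\
&\qquad\times\prod_{n=1}^N
K(x_{\sigma_1(n)},\ldots,x_{\sigma_M(n)};
x_{\tau_1(n)},\ldots,x_{\tau_M(n)}),
\end{split}
\end{equation}
and for $1\le N\le L$ one sets
\[
p_N:=\binom LN^{-1}(N!)^{-M}D_N[K].
\]
Theorem 1.1 of \cite{EG09} makes two assertions. The first is that
$p_N$ is a symmetric probability density with respect to
$\mu^{\otimes N}$. The second is that $p_N$ equals the marginal
\[
q_N(x_1,\ldots,x_N):=\int_{\Sigma^{L-N}}p_L(x_1,\ldots,x_L)
\,\mu(dx_{N+1})\cdots\mu(dx_L).
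\]

\medskip
{\bf The second assertion is false, so the theorem cannot be proved
as stated.}
\medskip

This can be seen directly from the definitions. Take $M=L=2$, let
$\Sigma_1=\Sigma_2=\{1,2\}$ with counting measure, and let
$\psi_{m\ell}$ be the indicator of $\{\ell\}$. Then $K$ is the
indicator of $y_{11}=y_{22}=z_{11}=z_{22}$. At $x_1=(1,2)$ we have
$p_1(x_1)=\frac12K(x_1,x_1;x_1,x_1)=0$. A non-zero term of
$D_2[K](x_1,x_2)$ needs $\sigma_1\ne\sigma_2$, and hence $x_2=(2,1)$.
For this $x_2$ the non-zero terms are the two with
$\sigma_1=\tau_1\ne\sigma_2=\tau_2$, and each equals $1$. Thus
$D_2[K](x_1,x_2)=1$ and, whatever $\cK$ is,
\begin{equation}\label{E:counter}
p_1((1,2))=0,\qquad q_1((1,2))=\tfrac14.
\end{equation}

To state what is true, define for $S\subseteq[L]$ with $|S|=N$
\[
f_{m,S}(t_1,\ldots,t_N):=\frac1{N!}
\left|d_m\bigl(\psi_{m\ell}(t_n)\bigr)_{n\in[N],\,\ell\in S}\right|^2,
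\qquad t_1,\ldots,t_N\in\Sigma_m,
\]
with $f_{m,\emptyset}:=1$. Reordering rows or columns does not affect
$|d_m|$, so $f_{m,S}$ is well defined and symmetric. Sums over $|S|=N$
run over subsets of $[L]$. The following theorem is proved in
Section~\ref{S:proof}.

\begin{Theo}\label{T:main}
Let $1\le N\le L$.
\begin{itemize}
\item[(a)] The function $p_N$ is a symmetric probability density with
respect to $\mu^{\otimes N}$, and
\begin{equation}\label{E:p}
p_N(x)=\binom LN^{-1}\sum_{|S|=N}\ \prod_{m=1}^M f_{m,S}(x^{(m)}).
\end{equation}
\item[(b)] The common $N$-point marginal of $p_L$ is
\begin{equation}\label{E:q}
q_N(x)=\prod_{m=1}^M
\Biggl[\binom LN^{-1}\sum_{|S|=N}f_{m,S}(x^{(m)})\Biggr].
\end{equation}
\item[(c)] If $M=1$ or $N=L$, then $p_N=q_N$. For all other values of
$(M,N,L)$ and every non-empty $\cK$, there are orthonormal families on
finite spaces for which $p_N$ and $q_N$ define different measures.
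\end{itemize}
\end{Theo}

Part (a) contains the first assertion of \cite{EG09} at full strength.
Part (b) replaces the second, and part (c) identifies the parameters
for which the second holds without further hypotheses. We know of no
earlier correction.

In Section~\ref{S:kernel} we give a different kernel for which both
assertions hold. In Section~\ref{S:count} we correct the factorial
moment formula that \cite{EG09} deduces from the second assertion.
Neither section is needed for Theorem~\ref{T:main}.

Formula \eqref{E:p} is due to Evans and Gottlieb. It comes from their
Cauchy--Binet expansion \cite[Proposition 2.1]{EG09}, which extends
\cite[Lemma 3.3]{Bar95}; see also \cite{Mat08} and
\cite[Section 3]{JR24}. We derive it by the same use of the
distributive law. The simplification lies in the integration. In
\cite{EG09}, formula \eqref{E:p} is multiplied out again into a signed
sum over $2M$ bijections, which is integrated one point at a time. We
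keep the product and integrate one factor $f_{m,S}$ at a time. A
single application of Pythagoras' theorem, made in
Section~\ref{S:integral}, then gives both the total mass and all the
marginals.

\section{An integration formula}\label{S:integral}

For determinants, the next formula is a form of the classical one for
the marginals of a projection process. For permanents on a finite
space it is Lemma 1 of Clifford and Clifford \cite{CC18}. One proof
covers both cases.

\begin{Prop}\label{P:integral}
If $S\subseteq[L]$, $|S|=s$ and $0\le r\le s$, then
\[
\int f_{m,S}(t_1,\ldots,t_s)\,\mu_m(dt_{r+1})\cdots\mu_m(dt_s)
=\binom sr^{-1}\sum_{T\subseteq S,\,|T|=r}f_{m,T}(t_1,\ldots,t_r).
\]
In particular, taking $r=0$, the function $f_{m,S}$ is a probability
density.
\end{Prop}

\begin{proof}
Expansion along the last $s-r$ rows gives
\[
d_m\bigl(\psi_{m\ell}(t_n)\bigr)_{n\in[s],\,\ell\in S}
=\sum_{\ell_{r+1},\ldots,\ell_s}
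\pm\,d_m\bigl(\psi_{m\ell}(t_n)\bigr)_{n\in[r],\,\ell\in T}
\prod_{n=r+1}^s\psi_{m\ell_n}(t_n),
\]
where $\ell_{r+1},\ldots,\ell_s$ are distinct elements of $S$ and $T$
consists of the remaining ones. The products on the right are
orthonormal functions of $(t_{r+1},\ldots,t_s)$, and each $T$ occurs
$(s-r)!$ times. By Pythagoras' theorem, the squared norm of the left
side in these variables is
$(s-r)!\sum_T r!\,f_{m,T}(t_1,\ldots,t_r)$. Divide by $s!$.
\end{proof}

\section{Proof of Theorem \ref{T:main}}\label{S:proof}

(a) By the distributive law, the product over $n$ in \eqref{E:hyper} is
\[
\sum_{\ell_1,\ldots,\ell_N\in[L]}\ \prod_{m=1}^M
\Biggl[\prod_{n=1}^N\psi_{m\ell_n}(x_{\sigma_m(n)m})\Biggr]
\Biggl[\prod_{n=1}^N\bar\psi_{m\ell_n}(x_{\tau_m(n)m})\Biggr].
\]
Each permutation appears in just one bracket, so the sums over the
permutations separate:
\begin{equation}\label{E:squares}
D_N[K](x)=\frac1{N!}\sum_{\ell_1,\ldots,\ell_N\in[L]}\ \prod_{m=1}^M
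\left|d_m\bigl(\psi_{m\ell_j}(x_{im})\bigr)_{i,j\in[N]}\right|^2.
\end{equation}
At least one $d_m$ is a determinant, so sequences with a repeated
entry contribute nothing. Each of the $N!$ orderings of a set $S$
contributes $(N!)^M\prod_m f_{m,S}(x^{(m)})$ to the sum. This proves
\eqref{E:p}. By Proposition~\ref{P:integral}, each product in
\eqref{E:p} is a product of symmetric probability densities in
disjoint sets of variables. It is therefore a symmetric probability
density on $\Sigma^N$, and so is the average $p_N$.

(b) When $N=L$ there is only one set $S$ in \eqref{E:p}, and so
\begin{equation}\label{E:product}
p_L(x)=\prod_{m=1}^M f_{m,[L]}(x^{(m)}).
\end{equation}
By Tonelli's theorem we may integrate each factor separately.
Proposition~\ref{P:integral} with $S=[L]$ and $r=N$ gives \eqref{E:q}.

(c) Formulas \eqref{E:p} and \eqref{E:q} agree if $M=1$ or $N=L$.
Otherwise, let $\Sigma_m=[L]$ with counting measure, and let
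$\psi_{m\ell}$ be the indicator of $\{\ell\}$. Then $f_{m,S}$ is the
uniform distribution on the orderings of $S$. The event that
$x^{(1)},\ldots,x^{(M)}$ are orderings of the same set has probability
$1$ under \eqref{E:p} and probability $\binom LN^{1-M}<1$ under
\eqref{E:q}. \qed

\begin{Rem}
The error in \cite{EG09} is in the last display of Section 3 of that
paper. Integrating out a point removes one label from $S$ in each of
the $M$ factors, but nothing forces the factors to lose the same
label. The formula for $p_{N-1}$ contains only the terms in which they
do.
\end{Rem}

\section{Varying the kernel}\label{S:kernel}

Formula \eqref{E:q} suggests exchanging the sum and the product in the
kernel itself. Put
$K_m(t;u):=\sum_{\ell=1}^L\psi_{m\ell}(t)\bar\psi_{m\ell}(u)$ and
\[
\tilde K(y_1,\ldots,y_M;z_1,\ldots,z_M):=\prod_{m=1}^M K_m(y_{mm};z_{mm}).
\]
Let $\alpha_m:=-1$ for $m\in\cK$ and $\alpha_m:=1$ for $m\notin\cK$,
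and set
\[
c_{m,N}:=\prod_{j=0}^{N-1}(L+\alpha_m j),\qquad
\tilde p_N:=\frac{D_N[\tilde K]}{(N!)^{M-1}\prod_{m=1}^M c_{m,N}}.
\]
The usual argument for integrating out a variable in random matrix
theory \cite[Chapter 5]{Meh04} now applies in each coordinate.

\begin{Theo}
For $1\le N\le L$, the function $\tilde p_N$ is a symmetric
probability density with respect to $\mu^{\otimes N}$, and it is the
$N$-point marginal of $\tilde p_L$. If $\cK=[M]$, then
$\tilde p_N=q_N$ for all $N$, and in particular $\tilde p_L=p_L$.
\end{Theo}

\begin{proof}
For any $N\times N$ matrix $A$, grouping terms by $\sigma\tau^{-1}$
gives
\begin{equation}\label{E:double}
\sum_{\sigma,\tau\in\fS_N}\epsilon_m(\sigma)\epsilon_m(\tau)
\prod_{n=1}^N A(\sigma(n),\tau(n))=N!\,d_m(A).
\end{equation}
Hence
\[
\tilde p_N(x)=\prod_{m=1}^M\frac{g_{m,N}(x^{(m)})}{c_{m,N}},
\qquad
g_{m,N}(t_1,\ldots,t_N):=d_m\bigl(K_m(t_i;t_j)\bigr)_{i,j\in[N]}.
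\]
The derivation of \eqref{E:squares} did not use $\cK\ne\emptyset$.
Applied to the $m$th coordinate alone, it gives
\begin{equation}\label{E:g}
g_{m,N}(t_1,\ldots,t_N)=\frac1{N!}\sum_{\ell_1,\ldots,\ell_N\in[L]}
\left|d_m\bigl(\psi_{m\ell_j}(t_i)\bigr)_{i,j\in[N]}\right|^2,
\end{equation}
so $g_{m,N}$ is non-negative and symmetric.

By orthonormality,
\[
\int K_m(t;t)\,\mu_m(dt)=L,\qquad
\int K_m(u;t)K_m(t;v)\,\mu_m(dt)=K_m(u;v).
\]
Every permutation of $[N]$ arises in exactly one way from a
permutation of $[N-1]$, either by adding $N$ as a fixed point or by
inserting $N$ into a cycle after one of the other $N-1$ elements. The
first operation preserves $\epsilon_m$, and the second multiplies it
by $\alpha_m$. Therefore, with $g_{m,0}:=1$,
\[
\int g_{m,N}(t_1,\ldots,t_N)\,\mu_m(dt_N)
=\bigl(L+\alpha_m(N-1)\bigr)\,g_{m,N-1}(t_1,\ldots,t_{N-1}).
\]
Iterating gives the marginals and the total mass.

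Finally, for $m\in\cK$ formula \eqref{E:g} reads
$g_{m,N}=N!\sum_{|S|=N}f_{m,S}$, while $c_{m,N}=N!\binom LN$. The
quotient is the $m$th factor of \eqref{E:q}.
\end{proof}

\section{The number of points in a product set}\label{S:count}

Let $X=(X_1,\ldots,X_L)$ have the original density $p_L$. Fix
measurable sets $C_m\subseteq\Sigma_m$, and let $J_C$ count the
indices $n$ for which $X_n$ lies in $C:=C_1\times\cdots\times C_M$.
Put
\[
H^{(m)}_S:=\left(\int_{C_m}\psi_{m\ell}\,\bar\psi_{m\ell'}\,d\mu_m
\right)_{\ell,\ell'\in S}.
\]
For $|S|=N$, expanding the square and using \eqref{E:double} shows
that the integral of $f_{m,S}$ over $C_m^N$ is $d_m(H^{(m)}_S)$.
Exchangeability and \eqref{E:q} now give, for $1\le N\le L$,
\[
\begin{split}
\bE[J_C(J_C-1)\cdots(J_C-N+1)]
&=N!\binom LN\int_{C^N}q_N\,d\mu^{\otimes N}\\
&=N!\binom LN^{1-M}\prod_{m=1}^M\ \sum_{|S|=N}d_m(H^{(m)}_S).
\end{split}
\]
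This replaces the expression $N!\sum_S\prod_m d_m(H^{(m)}_S)$ in
\cite[Section 5]{EG09}. In the example \eqref{E:counter} with
$C=\{(1,2)\}$, the mean of $J_C$ is $\frac12$, whereas that expression
gives $0$.

\begin{Rem}
Remark 5.1 of \cite{EG09} leaves open a probabilistic description of
$J_C$ for $M\ge2$. By \eqref{E:product}, the vectors
$X^{(1)},\ldots,X^{(M)}$ are independent, and each is exchangeable. So
the sets $R_m:=\{n:X_{nm}\in C_m\}$ are independent, each is a uniform
random subset of $[L]$ given its size, and
\[
J_C=|R_1\cap\cdots\cap R_M|.
\]
For $m\in\cK$, the vector $X^{(m)}$ is a determinantal projection
process. By \cite{ST03,HKPV06}, $|R_m|$ then has the law of a sum of
independent Bernoulli variables whose means are the eigenvalues of
$H^{(m)}_{[L]}$. When $\cK=[M]$, this describes the law of $J_C$
completely.
\end{Rem}

\end{document}
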